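# ON FLOOD'S TEST FOR THE HITCHCOCK DISTRIBUTION PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Merrill M. Flood [1]¹ gave an iterative method for Hitchcock's problem [2] of shipping a product at least cost from several sources to several destinations. His main theorem concerns a shipping plan whose positive entries form a forest, each tree of which is optimal for its own subproblem. It states that the plan is optimal exactly when certain cyclic sums, with at most one term for each tree, are non-negative. He proved this through linear programming duality and an auxiliary assignment problem. Related cycle criteria are due to Tolstoi and Robinson (see [3]), Gallai [4], Klein [5], and others.

This paper proves Flood's theorem directly and justifies the rest of his method, assuming only elementary facts about trees. The harder half of the theorem becomes one short induction on a competing plan. It needs no duality theorem, shortest paths, residual network, or splitting of closed walks, and it treats the degenerate and non-degenerate cases together. The data may be real, provided that supplies and demands are positive and have equal totals. In particular the method terminates for irrational data, a case that Flood left unexamined.

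The induction removes one cycle at a time, which is a classical device. The gain over the shortest modern proofs known to me is therefore modest: it consists of steps omitted, and I claim no new principle.²

## 2. The Problem

We are given real numbers $d_{ij}$ and positive numbers $r_i$, $c_j$ with $\sum r_i=\sum c_j$, where $1\le i\le m$ and $1\le j\le n$. A *trial matrix* is a real matrix $X=\|x_{ij}\|$ such that

$$\sum_j x_{ij}=r_i,\qquad \sum_i x_{ij}=c_j,\qquad x_{ij}\ge 0. \tag{2.1}$$

Write $\langle A,B\rangle=\sum_{i,j}a_{ij}b_{ij}$ and $D=\|d_{ij}\|$. The *cost* of $X$ is $\langle D,X\rangle$, and a trial matrix of least cost is a *solution*.

## 3. Linear Graphs

Take the rows and the columns as vertices, and regard the cell $(i,j)$ as an edge joining row $i$ to column $j$. A cycle of this graph is called a *circuit*. A trial matrix is a *forest* if its positive cells contain no circuit.³ The connected pieces formed by these cells are then its *trees*. Every row and every column lies in exactly one tree, and every tree contains at least one row and one column.

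We use three facts:

- Two vertices of a tree are joined by exactly one path in it.
- An edge joining two different trees of a forest creates no circuit.
- A non-empty set of cells with no circuit meets some row or column exactly once.

**Theorem 1.** *A trial forest is determined by its set of positive cells. It is integral if the $r_i$ and $c_j$ are integers.*

Proof: If two different trial forests had the same positive cells, then by the third fact they would differ in exactly one cell of some row or column, contrary to (2.1). Likewise, if a trial forest had non-integral entries, some row or column would contain exactly one of them, and its total would not be an integer. ∎

## 4. The Method of Solution

Let $X$ be a trial forest with trees $T_1,\dots,T_t$. Choose numbers $u_i$, $v_j$ such that

$$\bar p_{ij}=d_{ij}+u_i-v_j \quad\text{vanishes whenever } x_{ij}>0. \tag{4.1}$$

To obtain them, set $u_i=0$ at one row of each tree and work outward along the tree. Any choice satisfying (4.1) will serve. Put $\bar P=\|\bar p_{ij}\|$.

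The *block* $(a,b)$ consists of the cells with row in $T_a$ and column in $T_b$. Let $p_{ab}$ be the least value of $\bar p_{ij}$ on this block. For distinct indices $a_1,\dots,a_h$, where $1\le h\le t$, form the *cyclic sum*

$$p_{a_1a_2}+p_{a_2a_3}+\dots+p_{a_ha_1}. \tag{4.2}$$

For $h=1$ this means $p_{a_1a_1}$.

A *ring* $R$ is a set of $h$ cells, one from each of the blocks $(a_1,a_2),\dots,(a_h,a_1)$. Its *weight* $w(R)$ is the sum of $\bar p_{ij}$ over its cells. The least weight of a ring in these blocks is (4.2). Hence some cyclic sum is negative exactly when some ring has negative weight.

If no ring has negative weight, the method stops. Otherwise choose any ring $R$ with $w(R)<0$. The matrix $X$ vanishes on $R$: for $h=1$ this follows from (4.1), and for $h>1$ each cell of $R$ joins two different trees.

Each tree $T_{a_k}$ contains the row of one cell of $R$ and the column of one cell of $R$. Join that row to that column by the path in $T_{a_k}$, which has an odd number of cells. These $h$ paths and the cells of $R$ form a circuit $C$.

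Call the first, third, ..., last cells of each path *odd*. Call all other cells of $C$, including those of $R$, *even*. Odd and even cells then alternate around $C$. Let $g>0$ be the least entry of $X$ on an odd cell. The next matrix $X^*$ results from $X$ when the odd cells are lowered by $g$ and the even cells are raised by $g$.⁴

## 5. The Initial Trial Solution

**Theorem 2.** *A trial forest exists.*

Proof: Choose a row and a column whose remaining totals are positive. Enter the smaller of these totals in their common cell, subtract it from both, and repeat. Each entry exhausts a row or a column, and the rows and columns run out together because $\sum r_i=\sum c_j$. So the process ends with a trial matrix. In a circuit of positive cells, the earliest entry would be followed by later entries in both its row and its column. This is impossible, since it exhausted one of them. ∎

## 6. The Test

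Keep the notation of Section 4. For any trial matrix $Y$, the difference $\langle \bar P,Y\rangle-\langle D,Y\rangle=\sum r_iu_i-\sum c_jv_j$ does not depend on $Y$. Since $\langle\bar P,X\rangle=0$, it follows that

$$\langle D,Y\rangle-\langle D,X\rangle=\langle\bar P,Y\rangle. \tag{6.1}$$

Call a non-negative $m\times n$ matrix *balanced* if, for each $a$, its total over the rows of $T_a$ equals its total over the columns of $T_a$. The matrix $X$ is balanced, because its positive cells lie in the blocks $(a,a)$. Every trial matrix has the same row and column totals as $X$, and so is balanced too.

**Lemma A.** *If no ring has negative weight, then $\langle\bar P,Y\rangle\ge0$ for every balanced $Y$.*

Proof: Use induction on the number of positive cells of $Y$, the case $Y=0$ being trivial. If $Y$ has a positive cell in block $(a,b)$, then by balance it has one in some block $(b,b')$. Continuing until a tree recurs, we find a ring $R$ of positive cells of $Y$.

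Let $\varepsilon$ be the least entry of $Y$ on $R$, and obtain $Y'$ by subtracting $\varepsilon$ from each cell of $R$. Each tree visited by $R$ loses $\varepsilon$ from its rows and $\varepsilon$ from its columns. So $Y'$ is balanced, and it has fewer positive cells than $Y$. Hence

$$\langle\bar P,Y\rangle=\varepsilon\,w(R)+\langle\bar P,Y'\rangle\ge0. \qquad ∎$$

**Lemma B.** *If $w(R)<0$, then $X^*$ is a trial matrix of lower cost than $X$.*

Proof: Each row or column met by $C$ contains one odd and one even cell, so its total is unchanged. By the choice of $g$, no entry becomes negative. Outside the positive cells of $X$, the matrix $X^*$ equals $g$ on $R$ and zero elsewhere. By (4.1) and (6.1), the cost changes by $\langle\bar P,X^*\rangle=g\,w(R)<0$. ∎

**Theorem 3.** *A trial forest $X$ with $t$ trees is a solution if and only if all the cyclic sums (4.2), for $h=1,\dots,t$, are non-negative.*

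Proof: If they are all non-negative, then Lemma A and (6.1) show that no trial matrix is cheaper than $X$. If one is negative, Lemma B supplies a cheaper one. ∎

The *subproblem* of $T_a$ is the problem restricted to the rows and columns of $T_a$. We can now state the theorem in Flood's form.

**Corollary 3A.** *Let $X$ be a trial forest whose restriction to each of its $t$ trees is a solution of the corresponding subproblem. Then $X$ is a solution if and only if all the cyclic sums (4.2), for $h=2,\dots,t$, are non-negative.*

Proof: Theorem 3, applied to the subproblem of $T_a$ with the same $u_i$ and $v_j$, gives $p_{aa}\ge0$. Thus the conditions for $h=1$ already hold, and Theorem 3 for $X$ gives the result. ∎

## 7. Termination

**Theorem 4.** *Let $R$ be a ring of negative weight for the trial forest $X$, and let $I$ consist of $R$ and the positive cells of $X$. Then $C$ is the only circuit in $I$, and $X^*$ is a forest.*

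Proof: If any one cell of $R$ is deleted, the other $h-1$ link $h$ different trees in a chain and create no circuit. So a circuit in $I$ contains all of $R$. The rest of it consists of paths within trees, joining ends of cells of $R$. Each $T_{a_k}$ contains just two such ends, and just one path between them. The circuit is therefore $C$.

The positive cells of $X^*$ lie in $I$ and omit an odd cell of $C$, so they contain no circuit. ∎

**Theorem 5.** *Started at any trial forest, and with any choice of rings of negative weight, the method stops at a solution after finitely many steps. If the $r_i$ and $c_j$ are integers, this solution is integral. If the $d_{ij}$ are also integers, each step lowers the cost by at least 1.*

Proof: By Lemma B and Theorem 4, the method produces trial forests of strictly decreasing cost. By Theorem 1 there are only finitely many trial forests, so it stops.⁵ By Theorem 3 it stops at a solution.

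If the $r_i$ and $c_j$ are integers, then all these forests are integral, by Theorem 1. If the $d_{ij}$ are integers as well, so are the successive costs. ∎

## Footnotes

1. Flood's theorems are cited from the RAND version of December 1951. Corollary 3A is his Theorem 8, and the case $t=1$ of Theorem 3 is his Corollary 5A. Theorem 4 contains his Theorems 6 and 9, and Theorem 5 contains his Theorems 7 and 10. The construction in Theorem 2 is the familiar greedy one, a version of which proves his Theorem 3.

2. The shortest earlier route that I know passes through the negative-cycle criterion for minimum-cost flows [5], [6]. One writes $Y-X$ as a circulation in the residual network of $X$ and decomposes it into cycles. To reach Flood's test, one then bounds the cost of each cycle below by a closed sum of the $p_{ab}$, and splits that sum wherever a tree is repeated.

   Lemma A borrows the decomposition step. Applying it to $Y$ itself, with whole trees as the nodes, makes the residual network and the last two steps unnecessary, because each cycle found is already a ring.

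   The other standard route builds dual variables from shortest paths, as in Gallai [4] and Rockafellar [7] (see also [8]), and then applies weak duality. It has the advantage of producing an optimal dual solution, which the present proof does not. Beiglböck [9] avoids dual variables by an averaging argument.

   Treating trees as nodes is already Flood's idea. Its closest later forms known to me are the contracted network of Gauthier, Desrosiers and Lübbecke [10], and Theorem 3.9 of Acciaio and Neumann [11], which rests on duality. A reader who contracts the trees first and then streamlines either standard proof will reach an argument comparable in length to Section 6.

3. Flood takes the cells themselves as vertices. His circuits, forests and trees correspond to the same sets of cells as ours.

4. This step is Flood's. For $t=1$ it is the step of Dantzig [12]. Flood disposes of the rings with $h=1$ before looking at longer ones, which is one of the orders allowed here.

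5. This is the usual finiteness argument for the simplex method when no step is degenerate. It applies here because $g$ is always positive.
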